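\documentclass{amsart}
\usepackage{amssymb,amsthm}

\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\F{{\mathcal F}}
\newcommand\maE{{\mathcal E}}
\newcommand\maC{{\mathcal C}}
\newcommand\pp{{\mathbf P}}
\newcommand\qp{{\tilde{\mathbf P}}}
\newcommand\om{\omega}
\newcommand\car{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title[A minimal cardinality argument for the backwards scheme]{A minimal cardinality argument for the generalized backwards scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Moyal's existence theorem for the recursion $X\circ\theta=\varphi(X)$, where $\theta$ is an invertible ergodic shift and $\varphi$ is a measurable random map of a Polish space. The hypothesis is that the backwards images of a stable random set decrease to a random set $H$ which is finite and non-empty with positive probability. A solution then exists on an explicit extension of the probability space, with finite fibres $K\subseteq H$. The proof consists of one extremal choice and one use of recurrence. The statement in Moyal's 2010 preprint takes the fibres to be $H$ itself, and we show by an example that this can fail. Whenever that statement holds, $K=H$ and the two extensions coincide.
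\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic recursions, Stationary solutions, Backwards scheme, Extension of a probability space, Recurrence.

\section{Introduction}

A system that is updated at discrete epochs by a stationary ergodic input obeys a recursion
$$X_{n+1}=\varphi\circ\theta^n(X_n),\quad n\ge 0,$$
where $\theta$ is the time shift and $\varphi$ is a random map of the state space. Its steady states are the solutions of $X\circ\theta=\varphi(X)$. The classical way to find one is to start the recursion further and further in the past. This \emph{backwards scheme} underlies Loynes's treatment of monotone continuous maps \cite{Loy} and the theory of renovating events of Borovkov and Foss \cite{BF}; see \cite{BB} for both.

Outside these two settings, there may be no solution until the probability space is enlarged. Neveu \cite{Nev} and Flipo \cite{Fli} built such an extension for the loss queue, and Lisek \cite{Lis} obtained stationary solutions from systems of subsets of the state space. Anantharam and Konstantopoulos \cite{AK97,AK99} produce extensions as weak limits, using tightness.

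Moyal gave an explicit extension, first for dominated recursions confined to an almost surely finite random set \cite{Moy09}, and then in \cite{Moy} under the following weaker hypothesis. Take a random set $G$ that is stable under the recursion, and let $H$ be the intersection of its backwards images. Theorem 1 of \cite{Moy} asserts that, if $H$ is finite and non-empty with positive probability, then a solution exists on the stationary extension obtained by drawing a point uniformly in $H$. (All our references to \cite{Moy} are to the 2010 preprint. We have not compared it with the journal version \cite{Moy15}, and make no claim about the latter.)

Our purpose is to give a simpler proof of this theorem. One correction to the statement is unavoidable: \emph{with $H$ as the fibre, it is false in general}. The uniform measure on $H$ need not be invariant (Example 1), and $H$ can even be infinite with positive probability (Example 2). We therefore run the backwards scheme once more, starting from $H$, and call the limit $K$. Under the hypotheses of \cite{Moy}, with the measurability implicit there spelled out, we prove two things. First, drawing a point uniformly in $K$ always gives a stationary extension carrying a solution (Theorem \ref{thm:main}). Second, $K=H$ exactly when the extension of \cite{Moy} is well defined and stationary (Proposition \ref{pro:compare}). So we obtain the existence statement in full, and the original formula in every case where it is true.

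The argument of \cite{Moy} treats in turn the almost sure finiteness of the fibre (by a contracting event), the monotonicity of its cardinality along the orbits, the constancy of this cardinality (by the Ergodic Lemma of \cite{BB}), and surjectivity. We replace these steps by a single choice. Let $c$ be the smallest positive cardinality that an image of a finite fibre of $H$ takes with positive probability. By recurrence, an image of size $c$ occurs infinitely often in the past. Its later images cannot be larger, and by minimality they cannot be smaller. This shows at once that $K$ is finite, non-empty, of constant size and reached in finitely many steps, and invariance follows.

The scheme of decreasing sets and the uniform measure on its limit are taken from \cite{Moy09,Moy}, which follow \cite{Fli,Nev}. Choosing an image of minimal size is a familiar device for independent random maps of a finite set; see the coalescence number in Grimmett and Holmes \cite{GH}. It is also known that a map need not send the intersection of its iterated images onto itself; see Godelle \cite{God}. Our contribution is to apply the minimal choice to the images of $H$, for a general ergodic input.

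Section \ref{sec:prelim} fixes the notation and settles measurability. The whole proof is in Section \ref{sec:main}. In Section \ref{sec:compare} we compare the two extensions and give the examples.

\section{Preliminary}
\label{sec:prelim}

Let $E$ be a Polish space with Borel $\sigma$-field $\maE$. No order on $E$ is needed. We write $|A|$ for the cardinality of a set $A$, and $\N=\{0,1,\dots\}$.

Let $(\Omega,\F,\pp)$ be a probability space, and $\theta$ a bimeasurable bijection of $\Omega$ that preserves $\pp$ and is ergodic. We use ergodicity only through \emph{recurrence}:
\begin{equation}
\label{eq:rec}
\text{if }\pp[\maC]>0,\text{ then a.s. }\theta^{-n}\om\in\maC\text{ for infinitely many }n\in\N.
\end{equation}
Indeed, the event $\limsup_n\theta^n\maC$ is invariant and has probability at least $\pp[\maC]$.

Let $(\om,x)\mapsto\varphi_\om(x)$ be a measurable map from $\Omega\times E$ to $E$. The equation to be solved is
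\begin{equation}
\label{eq:X}
X\circ\theta=\varphi(X)\quad\text{a.s.}
\end{equation}
A \emph{stationary extension} is a probability space $(\tilde\Omega,\tilde\F,\qp)$ with a bimeasurable bijection $\tilde\theta$ preserving $\qp$, and a measurable map $\pi:\tilde\Omega\to\Omega$ such that $\qp\circ\pi^{-1}=\pp$ and $\pi\circ\tilde\theta=\theta\circ\pi$. A \emph{solution} of \eqref{eq:X} on the extension is an $E$-valued random variable (r.v.) $\tilde X$ such that $\tilde X\circ\tilde\theta=\tilde\varphi(\tilde X)$ a.s., where $\tilde\varphi_{\tilde\om}=\varphi_{\pi(\tilde\om)}$.

For a family $A=(A_\om)_{\om\in\Omega}$ of subsets of $E$, define the family $TA$ by
$$(TA)_{\theta\om}=\varphi_\om(A_\om).$$
The operator $T$ preserves inclusion, and its iterates are the backwards images:
$$(T^nA)_\om=\Phi^n_\om(A_{\theta^{-n}\om}),\qquad\text{where }
\Phi^n_\om=\varphi_{\theta^{-1}\om}\circ\dots\circ\varphi_{\theta^{-n}\om},\quad\Phi^0_\om=\mathrm{id}.$$
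We call $A$ a \emph{finite random set} if every $A_\om$ is finite (possibly empty) and $|A\cap B|$ is a r.v. for every $B\in\maE$. The following routine fact is all that we need about this notion.

\begin{lemma}
\label{lem:list}
If $A$ is a finite random set, then $A=\{a_i\,;\,1\le i\le|A|\}$ for some $E$-valued r.v.'s $a_1,a_2,\dots$, and $TA$ is a finite random set.
\end{lemma}

\begin{proof}
A Polish space is Borel isomorphic to a Borel subset of $\R$ \cite[Theorem 15.6]{Kec}, so we may assume that $E\subseteq\R$. Let $a_i$ be the $i$-th smallest point of $A$ if $|A|\ge i$, and a fixed point of $E$ otherwise. It is measurable, since $\{|A|\ge i,\ a_i\le t\}=\{|A\cap(-\infty,t]|\ge i\}$. With $b_i=\varphi(a_i)$, we then have
\[|TA\cap B|\circ\theta=\sum_{i\le|A|}\car\{b_i\in B,\ b_i\ne b_j\text{ for all }j<i\}.\qedhere\]
\end{proof}

\section{Explicit construction}
\label{sec:main}

Let $G$ be a family of subsets of $E$, and set
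$$H=\bigcap_{n\ge1}T^nG,\qquad K=\bigcap_{n\ge0}T^nH.$$
We make the following assumptions.
\begin{itemize}
\item[\textbf{(H1)}] $\varphi_\om(G_\om)\subseteq G_{\theta\om}$ a.s.
\item[\textbf{(H2)}] $H$ is a random set, in the sense that $|H\cap B|$ is a r.v. for every $B\in\maE$, and
$$\pp\left[H\text{ is finite and non-empty}\right]>0.$$
\end{itemize}
These are conditions (5) and (9) of \cite{Moy}. The measurability in (H2) is used tacitly there, since the measure on the extension is defined by integrating $|H\cap B|$.

After discarding an invariant null set, (H1) says that $TG\subseteq G$. Hence $TH\subseteq T^{n+1}G\subseteq T^nG$ for all $n\ge1$, so $TH\subseteq H$. Therefore
\begin{equation}
\label{eq:decr}
G\supseteq H\supseteq TH\supseteq T^2H\supseteq\dots\supseteq K.
\end{equation}

\begin{lemma}
\label{lem:key}
Assume \emph{(H1)} and \emph{(H2)}. There are an integer $c\ge1$ and an invariant event $\Omega_0$ of probability one on which $K$ is a finite random set, $|K|=c$, and $\varphi_\om$ is a bijection from $K_\om$ onto $K_{\theta\om}$.
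\end{lemma}

\begin{proof}
Set $F_\om=H_\om$ if this set is finite, and $F_\om=\emptyset$ otherwise. Each $T^nF$ is a finite random set by Lemma \ref{lem:list}, and $(T^nF)_\om$ is either empty or equal to $(T^nH)_\om$.

Let $c$ be the least positive integer such that, for some $N\in\N$, the event
$$\maC=\left\{|T^NF|=c\right\}$$
has positive probability. It exists by (H2). By minimality and by \eqref{eq:rec}, almost every $\om$ has the following two properties:
\begin{itemize}
\item[(a)] every non-empty set $(T^mF)_\om$, $m\in\N$, has at least $c$ points;
\item[(b)] $\theta^{-n}\om\in\maC$ for infinitely many $n$.
\end{itemize}
Let $\Omega_0$ be the set of samples whose whole orbit satisfies (a) and (b), and let $\om\in\Omega_0$. For each $n$ as in (b), the set
$$(T^{n+N}F)_\om=\Phi^n_\om\left((T^NF)_{\theta^{-n}\om}\right)$$
is an image of a set of $c$ points. By (a), it has exactly $c$ points. Thus the decreasing sequence $(T^mH)_\om$ has infinitely many terms of cardinality $c$. So it is eventually equal to $K_\om$, and $|K_\om|=c$.

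The same holds at $\theta\om$. Hence, for $m$ large enough,
$$\varphi_\om(K_\om)=\varphi_\om\left((T^mH)_\om\right)=(T^{m+1}H)_{\theta\om}=K_{\theta\om},$$
and a surjection between two sets of $c$ points is a bijection. Finally, on $\Omega_0$, $|K\cap B|=\limsup_m|T^mF\cap B|$ is measurable for every $B\in\maE$.
\end{proof}

The proof also says when $K$ is reached: $K_\om=(T^{n+N}H)_\om$ as soon as $\theta^{-n}\om\in\maC$. So $\maC$ plays the part of a renovating event, with $c$ possible outcomes instead of one.

\begin{proposition}
\label{pro:ext}
Under \emph{(H1)} and \emph{(H2)}, the following data define a stationary extension, with $\pi(\om,x)=\om$:
\begin{itemize}
\item $\tilde\Omega=\{(\om,x)\,;\,\om\in\Omega_0,\ x\in K_\om\}$, with the trace $\tilde\F$ of $\F\otimes\maE$;
\item $\displaystyle\qp[\Gamma]=\frac1c\int_{\Omega_0}\sum_{x\in K_\om}\car_\Gamma(\om,x)\,d\pp(\om)$ for $\Gamma\in\tilde\F$;
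\item $\tilde\theta(\om,x)=(\theta\om,\varphi_\om(x))$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $K=\{k_1,\dots,k_c\}$ on $\Omega_0$, as in Lemma \ref{lem:list}. Then $\qp$ is the average of the laws of the $c$ maps $\om\mapsto(\om,k_i(\om))$, so it is a probability with $\Omega$-marginal $\pp$. Clearly $\pi\circ\tilde\theta=\theta\circ\pi$. By Lemma \ref{lem:key}, $\tilde\theta$ is a measurable bijection of $\tilde\Omega$. Its inverse is measurable, since it sends $(\theta\om,y)$ to $(\om,k_i(\om))$ on the set where $y=\varphi_\om(k_i(\om))$. For $\Gamma\in\tilde\F$, Lemma \ref{lem:key} gives
$$\sum_{x\in K_\om}\car_\Gamma(\theta\om,\varphi_\om(x))=\sum_{y\in K_{\theta\om}}\car_\Gamma(\theta\om,y).$$
Integrating, and using the invariance of $\pp$, we get $\qp[\tilde\theta^{-1}\Gamma]=\qp[\Gamma]$.
\end{proof}

The r.v. $\tilde X(\om,x)=x$ satisfies $\tilde X\circ\tilde\theta(\om,x)=\varphi_\om(x)=\varphi_\om(\tilde X(\om,x))$. This completes the proof of the main result.

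\begin{theorem}
\label{thm:main}
In the setting of Section \ref{sec:prelim}, let $G$ satisfy \emph{(H1)} and \emph{(H2)}. Then equation \eqref{eq:X} has the solution $\tilde X(\om,x)=x$ on the stationary extension of Proposition \ref{pro:ext}. Given $\om$, this solution is uniformly distributed on the set $K_\om\subseteq H_\om$, whose cardinality is a finite constant.
\end{theorem}

\section{Comparison with the original extension}
\label{sec:compare}

Nothing in this section is needed for Theorem \ref{thm:main}. We assume (H1) and (H2) throughout.

\subsection{When the two fibres agree}

The extension of \cite[Proposition 2]{Moy} is given by the formulas of Proposition \ref{pro:ext}, with $H$ in place of $K$. Assertion (iii) below says that it is well defined and stationary.

\begin{proposition}
\label{pro:compare}
The following are equivalent:
\begin{itemize}
\item[(i)] $TH=H$ a.s.;
\item[(ii)] $K=H$ a.s.;
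\item[(iii)] $|H|$ is a.s. a finite constant, and the probability $\mathbf Q$ on $\Omega\times E$ obtained by drawing $\om$ from $\pp$, then $x$ uniformly in $H_\om$, is invariant under $(\om,x)\mapsto(\theta\om,\varphi_\om(x))$.
\end{itemize}
\end{proposition}

\begin{proof}
Under (i), $T^nH=H$ a.s. for all $n$, which gives (ii). Theorem \ref{thm:main} shows that (ii) implies (iii). Assume (iii), and let $F$ be as in the proof of Lemma \ref{lem:key}, so that $F=H$ a.s. The set $\Gamma=\{(\om,x)\,;\,x\in(TF)_\om\}$ is measurable by Lemma \ref{lem:list}. Its preimage contains $\{(\om,x)\,;\,x\in F_\om\}$, which has $\mathbf Q$-measure one. Hence $\mathbf Q[\Gamma]=1$, that is, $H\subseteq TF\subseteq TH$ a.s. With \eqref{eq:decr}, this gives (i).
\end{proof}

In the applications of \cite{Moy}, condition (H2) is obtained from one of the two conditions of the next corollary. The correction therefore does not affect them.

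\begin{cor}
We have $K=H$ a.s. if $|H|=1$ a.s., or if on some event of positive probability one of the sets $T^nG$ is finite.
\end{cor}

\begin{proof}
The first case is clear, as $K$ is a.s. a non-empty subset of $H$. In the second case, by \eqref{eq:rec}, for almost every $\om$ some $(T^nG)_{\theta^{-m}\om}$ is finite, and then so is its image $(T^{n+m}G)_\om$. Hence $(T^jG)_\om=H_\om$ for all large $j$, and $\varphi_\om(H_\om)=(T^{j+1}G)_{\theta\om}\supseteq H_{\theta\om}$. With \eqref{eq:decr}, this gives $TH=H$ a.s.
\end{proof}

Even when $K\ne H$, no solution is lost by passing to $K$. Consider a solution on any stationary extension. If it lies a.s. in a family $A$, then by stationarity and \eqref{eq:X} it lies a.s. in $TA$. So a solution with values in $G$ lies a.s. in every $T^nG$, hence in $H$, hence in every $T^nH$, hence in $K$.

\subsection{Two examples}

The proof of Lemma 2 in \cite{Moy} exchanges $\varphi_\om$ with the intersection of the decreasing sets $(T^nG)_\om$. This is not legitimate when these sets are infinite.

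\medskip
\noindent\textbf{Example 1.}
Let $\Omega$ be a single point, $E=G=\N$, and $\varphi=f$, where
$$f(x)=\begin{cases}
0&\text{if }x\in\{0,1\},\\
1&\text{if }x\in\{2,4,8,\dots\},\\
x-1&\text{otherwise.}
\end{cases}$$
If $2^k\le x<2^{k+1}$ with $k\ge1$, then $x\in f^n(\N)$ if and only if $x+n<2^{k+1}$, so $x\notin H$. On the other hand, $0=f^n(0)$ and $1=f^n(2^n+n-1)$ for all $n\ge1$. Thus $H=\{0,1\}$, and (H1) and (H2) hold. But $f$ sends the uniform measure on $H$ to the Dirac mass at $0$, so the extension of \cite{Moy} is not stationary. Here $K=\{0\}$. The same example works on the ordered spaces $\R_+$ and $[0,\infty]$, by sending all the other points to $0$.

\medskip
\noindent\textbf{Example 2.}
Let $\Omega=\{\om_1,\om_2\}$ carry the uniform probability, and let $\theta$ exchange the two points. Take $E=G=\N^2$ and, with $f$ as above,
$$\varphi_{\om_1}(j,x)=(j,f(x)),\qquad
\varphi_{\om_2}(j,x)=\begin{cases}(j,x)&\text{if }x\ge2,\\(0,0)&\text{if }x\le1.\end{cases}$$
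As in Example 1, no point $(j,x)$ with $x\ge2$ belongs to $H_{\om_1}$. Since $H_{\om_1}\subseteq\varphi_{\om_2}(E)$ and both maps fix $(0,0)$, we get $H_{\om_1}=\{(0,0)\}$. So (H1) and (H2) hold. However, $\Phi^{2n}_{\om_2}(j,2^n+n-1)=(j,1)$ for all $j$ and all $n\ge1$, so $H_{\om_2}$ is infinite and carries no uniform probability. Theorem \ref{thm:main} still applies, with $K=\{(0,0)\}$.

\end{document}
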